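\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\HK}{\mathscr{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\cost}{\mathrm{Cost}}
\newcommand{\sy}[2]{\langle #1\colon #2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{The sharp cost of high order tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large the controls of a forced affine connection control system must be in order to follow a smooth curve of configurations within a tolerance $\eps$. Barbero-Li\~n\'an and Sigalotti proved that tracking is possible when a sequence of closed convex cones, built from symmetric products, fills the tangent spaces. For smooth systems whose cones do so in $l$ steps without taking closures, we construct tracking controls bounded by $C\eps^{-\kappa_l}$, where $\kappa_1=1$ and $\kappa_l=2(3/2)^{l-2}$ for $l\geq2$. For every $l$, an example shows that this exponent cannot be lowered, even for the $L^1$ norm. When closures are needed, the cost remains polynomial in $1/\eps$ for analytic systems, but it can grow arbitrarily fast for smooth ones. The results are applied to a hovercraft and to a submarine.
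\end{abstract}

\section{Introduction}

An underactuated vehicle cannot follow most curves exactly, but it can often stay close to them by vibrating. The smaller the tolerance, the stronger the vibrations have to be. A tracking criterion is therefore of limited use until one knows how the size of the controls depends on the tolerance.

For forced affine connection control systems, averaging theory describes the effect of vibrations by symmetric products of the control vector fields \cite{BL,MCB}. Barbero-Li\~n\'an and Sigalotti \cite{BS} iterated this mechanism. They defined increasing convex cones of vector fields $\HK_l$, and closed versions $\K_l$, and proved that a curve can be tracked if some $\K_l$ fills the tangent spaces along it. They later added criteria based on kinematic reduction \cite{BS2}. A related result for quadratic systems is given in \cite{RT}. These theorems do not bound the controls in terms of the tolerance. The paper \cite{BS} ends with two problems: to study the complexity of tracking, and to obtain one-parameter control laws from the closed cones.

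The complexity of tracking is well understood for control-linear systems \cite{Jean,GZ}. Jean and Prandi \cite{JP} determined it for systems with drift whose control vector fields are bracket generating by themselves; see also \cite{MP}. This hypothesis never holds for a mechanical system, because its control vector fields commute on the state space.

Here we give a sharp quantitative form of the theorem of \cite{BS}, for smooth reference curves and for external forces that are smooth in time. Define
\begin{equation}\label{kappa}
\kappa_0=0,\qquad \kappa_{l+1}=\max\{\kappa_l+1,\tfrac32\kappa_l\},
\end{equation}
so that $\kappa_1,\kappa_2,\ldots$ are $1,2,3,\frac92,\frac{27}4,\ldots$ and $\kappa_l=2(3/2)^{l-2}$ for $l\geq2$. We prove the following.
\begin{itemize}
\item If $\HK_l$ fills the tangent spaces along the curve, controls of size $O(\eps^{-\kappa_l})$ track it within $\eps$ (Theorem~\ref{upper}). It suffices that this hypothesis hold for some system having the same jet of order $\lfloor\kappa_l\rfloor$ along the curve (Corollary~\ref{jets}).
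\item For every $l$, the exponent $\kappa_l$ is the best one valid for all such systems, in every $L^p$ norm (Theorem~\ref{optimal}). For $l=1,2$ we also give lower bounds for individual systems whose control vector fields have constant rank (Theorem~\ref{low}).
\item If only $\K_l$ fills the tangent spaces, the cost is polynomial when the system is analytic (Theorem~\ref{analytic}). No general bound exists for smooth systems (Proposition~\ref{norate}).
\end{itemize}
The upper bound for $l=1$ is essentially the classical averaging estimate \cite[Theorem 9.32]{BL}.

Section~\ref{Sprelim} fixes the notation and Section~\ref{Strack} defines the cost and reviews the results of \cite{BS}. The upper bound is proved in Section~\ref{Supper}. Section~\ref{Slower} contains the lower bounds and the examples, and Section~\ref{Sclosed} deals with the closed cones.

\section{Notation and preliminaries}\label{Sprelim}

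Throughout, $Q$ is a smooth manifold of dimension $n$, ${\rm d}$ is the distance of an auxiliary Riemannian metric on $Q$, and $I=[0,T]$. The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{Affine connection control systems}

A \emph{forced affine connection control system} (FACCS) $\Sigma=(Q,\nabla,Y,\mathscr Y,\R^k)$ is given by
\begin{equation}\label{system}
\nabla_{\dot\xi}\dot\xi=Y(t,\dot\xi)+\sum_{a=1}^ku_a(t)Y_a(\xi),\qquad u\in L^\infty(I,\R^k).
\end{equation}
Here $\nabla$ is an affine connection, $\mathscr Y=\{Y_1,\dots,Y_k\}$ is a set of vector fields, and $Y(t,v_q)=Y^0(t,q)+Y^1(t,q)v_q$ is affine in the velocity. All data are smooth. As in \cite{BS2}, this includes the dependence on $t$, in a neighborhood of $I$, whereas \cite{BS} allows it to be measurable. We call $\Sigma$ \emph{analytic} if $Q$ and all the data are real analytic.

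The symmetric product is $\sy{X}{Z}=\nabla_XZ+\nabla_ZX$. For a set $A$ of smooth vector fields, put ${\rm L}(A)=A\cap(-A)$ and $A(q)=\{Z(q)\mid Z\in A\}$. The cones of \cite{BS} are
\begin{align*}
\HK_0&={\rm span}_{\mathcal C^\infty(Q)}\mathscr Y,&
\HK_l&=\HK_{l-1}-{\rm co}\{\sy GG\mid G\in{\rm L}(\HK_{l-1})\},\\
\K_0&=\overline{\HK_0},&
\K_l&=\overline{\K_{l-1}-{\rm co}\{\sy GG\mid G\in{\rm L}(\K_{l-1})\}}.
\end{align*}
The closures are taken among smooth vector fields, for uniform convergence on compact sets. Both sequences are increasing and consist of convex cones, and $\HK_l\subseteq\K_l$. The elements of $\HK_l$ are the vector fields
\begin{equation}\label{decomp}
Z=F-\sum_{b=1}^N\sy{G_b}{G_b},\qquad F\in\HK_{l-1},\quad G_b\in{\rm L}(\HK_{l-1}).
\end{equation}

\subsection{Time as a configuration variable}

We shall rescale time repeatedly, so it is convenient to absorb $Y$ into the connection. On $\R\times Q$, with points $x=(x^0,q)$, consider the equations
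\[
\ddot x^0=0,\qquad \nabla_{\dot q}\dot q=(\dot x^0)^2Y^0(x^0,q)+\dot x^0Y^1(x^0,q)\dot q+Z(q).
\]
For $x^0=t$ and $Z=\sum u_aY_a$ they reduce to \eqref{system}. In a chart whose first coordinate is $x^0$ they take the form
\begin{equation}\label{hom}
\ddot x=B(x)(\dot x,\dot x)+Z(x),
\end{equation}
where $B(x)$ is symmetric and bilinear, and vector fields on $Q$ are given first component zero. We call $Z$ the \emph{force}. An integral curve of a vector field $G$ on $Q$, with $x^0$ constant, solves \eqref{hom} with force $\nabla_GG$. Hence
\begin{equation}\label{symcoord}
\sy GG=2\big(DG\,G-B(G,G)\big).
\end{equation}
If $x(t)$ solves \eqref{hom} with force $Z$, then $x(\mu t)$ solves it with force $\mu^2Z$.

\subsection{Symmetric averaging}

The following lemma is the familiar reason why symmetric integrators have order at least two \cite[Section II.3]{HLW}.

\begin{lemma}\label{sym}
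Let $\mathcal F(\sigma,z)$ be continuous on $[0,1]\times\R^d$ and bounded together with its first two derivatives in $z$. Assume that $\mathcal F(1-\sigma,z)=\mathcal F(\sigma,z)$, and let $\bar{\mathcal F}=\int_0^1\mathcal F\,{\rm d}\sigma$. The solutions of $\dot z=\mathcal F(t/s,z)$ and $\dot z=\bar{\mathcal F}(z)$ with the same initial value differ by $O(s^3)$ at $t=s$. The constant depends only on the bounds on $\mathcal F$.
\end{lemma}

\begin{proof}
The first solution satisfies
\[
z(s)=z_0+s\bar{\mathcal F}(z_0)+s^2\iint_{0<\sigma'<\sigma<1}D\mathcal F(\sigma,z_0)\mathcal F(\sigma',z_0)\,{\rm d}\sigma'{\rm d}\sigma+O(s^3).
\]
The map $(\sigma,\sigma')\mapsto(1-\sigma,1-\sigma')$ preserves the integrand and exchanges the two halves of the unit square. So the integral equals $\frac12D\bar{\mathcal F}(z_0)\bar{\mathcal F}(z_0)$, which is the corresponding coefficient for the second solution.
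\end{proof}

\section{Tracking problem}\label{Strack}

Fix a smooth reference curve $\gamma\colon I\to Q$. The force that would be needed to follow it exactly is
\[
\Delta(t)=\nabla_{\dot\gamma(t)}\dot\gamma(t)-Y(t,\dot\gamma(t)).
\]

\begin{defn}
For $\eps>0$ and $1\leq p\leq\infty$, the \textbf{tracking cost} $\cost_p(\eps)$ is the infimum of $\|u\|_{L^p}$ over all controls for which the solution $\xi$ of \eqref{system} with $\dot\xi(0)=\dot\gamma(0)$ exists on $I$ and satisfies ${\rm d}(\xi(t),\gamma(t))\leq\eps$ for all $t\in I$. The curve is \textbf{trackable} if the cost is finite for every $\eps>0$.
\end{defn}

By H\"older's inequality, an upper bound for $\cost_\infty$ and a lower bound for $\cost_1$ apply, up to constants, to all $p$. The result we start from is the following.

\begin{thm}[{\cite[Theorem 4.4]{BS}}]\label{known}
If for each $t\in I$ there is $l$ such that $\K_l(\gamma(t))=T_{\gamma(t)}Q$, then $\gamma$ is trackable.
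\end{thm}

When $\HK_l$ fills the tangent spaces, \cite[Theorem 5.2 and Remark 5.3]{BS} provide controls made of $l$ nested oscillations. Their periods satisfy $\eps_{i+1}=O(\eps_i^\beta)$ with $\beta=(3+\sqrt5)/2\approx2.62$. These controls contain the factor $1/\eps_l$, which is at least of order $\eps_1^{-\beta^{l-1}}$. The trajectories are shown to converge as $\eps_1\to0$, and no rate is stated.

We shall use coordinates adapted to $\gamma$. Extend $\gamma$ to a slightly larger open interval $J$ and choose an orthonormal frame $e_i(t)$ along it. With the exponential map of the auxiliary metric,
\[
(t,y)\longmapsto\Big(t,\exp_{\gamma(t)}\sum_iy^ie_i(t)\Big)
\]
defines a chart of $\R\times Q$ on $\Omega=J\times\{|y|<r_0\}$, in which $|y|$ is the distance to $\gamma(t)$. After shrinking $\Omega$, the chart extends to a neighborhood of $\overline\Omega$. Thus every smooth object has bounded derivatives on $\Omega$. Equation \eqref{system} becomes
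\begin{equation}\label{yeq}
\ddot y=f_0(t,y)+f_1(t,y)\dot y+f_2(t,y)(\dot y,\dot y)+\sum_au_aY_a(t,y),\qquad f_0(t,0)=-\Delta(t),
\end{equation}
where $f_2$ is the restriction of $B$ to vectors with first component zero. The initial condition is $y(0)=\dot y(0)=0$.

\section{A quantitative tracking result}\label{Supper}

As in \cite{BS}, we replace a force in $\HK_j$ by an oscillating force in $\HK_{j-1}$, and iterate. The difficulty is that the intermediate systems have large velocities, so Gronwall's inequality on the whole of $I$ is too crude. We avoid it by rescaling each piece of an oscillation to a problem with bounded data. By Lemma~\ref{sym}, a symmetric oscillation of period $\tau$ creates an error of order $\tau^2$ per unit time. We only make the total error per unit time a small constant, and then correct it by feedback.

A \emph{polytope} in $\HK_j$ is the convex hull of $0$ and finitely many elements of $\HK_j$. A \emph{program} on $[0,h]$ is a bounded map $\theta\colon[0,h]\times\Omega\to\R^k$ that is piecewise constant in the first variable and smooth in the second. We write $\|\theta\|$ for its supremum. Together with a measurable disturbance $g$, it defines the equation
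\begin{equation}\label{prog}
\ddot x=B(x)(\dot x,\dot x)+\sum_a\theta_a(t,x)Y_a(x)+g(t).
\end{equation}
For $\eps,\delta\in(0,1]$ set
\begin{equation}\label{U}
\tau=\min\{\eps,\sqrt\delta\},\qquad U_0(\eps,\delta)=1,\qquad U_j(\eps,\delta)=\tau^{-1}U_{j-1}(\eps,\delta\tau).
\end{equation}

\begin{prop}\label{simulate}
Let $\mathcal P$ be a polytope in $\HK_j$, let $K\subset\Omega\times\R^{n+1}$ be compact, and let $0<c_0\leq1/2$. There exist $C>0$ and $h_0\in(0,1]$ with the following property. Let $Z\in\mathcal P$, $\eps,\delta\in(0,1]$ and $c_0\tau\leq h\leq h_0$. Then there is a program $\theta$ on $[0,h]$ such that, for every initial state in $K$ and every disturbance with $|g|\leq\delta$, the solution $x$ of \eqref{prog} exists in $\Omega$ on $[0,h]$ and
\begin{align}
|\dot x(h)-\dot{\bar x}(h)|&\leq C\delta h,\label{Pa}\\
|x(h)-\bar x(h)|&\leq Ch\,(\tau^2+\delta\sqrt\tau+\delta h),\label{Pb}\\
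\sup|x-\bar x|&\leq C(\eps+\delta h^2),\label{Pc}\\
\|\theta\|+\sup|\dot x|^2&\leq C\,U_j(\eps,\delta).\label{Pd}
\end{align}
Here $\bar x$ is the solution of \eqref{hom} with force $Z$ and the same initial state.
\end{prop}

\begin{proof}
Note that the right-hand side of \eqref{Pb} is at most $3C\delta h$. We argue by induction on $j$. If $j=0$, then $Z=\sum\theta_aY_a$ with $\theta$ bounded uniformly over $\mathcal P$. For small $h_0$, Gronwall's inequality gives $|\dot x-\dot{\bar x}|\leq C\delta h$, and then $|x-\bar x|\leq C\delta h^2$. Now let $j\geq1$.

\emph{Step 1: the oscillating force.} Decompose each vertex of $\mathcal P$ as in \eqref{decomp}, and use $\lambda\sy GG=\sy{\sqrt\lambda G}{\sqrt\lambda G}$ for $\lambda\geq0$. Then every $Z\in\mathcal P$ has the form \eqref{decomp} with a fixed $N$, with $F$ in a fixed polytope in $\HK_{j-1}$, and with each $G_b$ equal to a fixed element of ${\rm L}(\HK_{j-1})$ times a number in $[0,1]$.

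Let $m=2N+2$. Consider the continuous functions $\Psi$ on $[0,1]$ that are affine between consecutive multiples of $1/m$ and satisfy
\[
\Psi(0)=0,\qquad\Psi(1-\sigma)=\Psi(\sigma),\qquad\int_0^1\Psi=0.
\]
They form a vector space of dimension $N$. Choose a basis with $\int_0^1\Psi_b^2=2$ and $\int_0^1\Psi_b\Psi_{b'}=0$ for $b\neq b'$, and extend it periodically. Put $s=h/\lceil h/\tau\rceil$, so that $c_0\tau\leq s\leq\min\{\tau,h\}$. Consider
\begin{equation}\label{osc}
\ddot x=B(x)(\dot x,\dot x)+F(x)+\frac1s\sum_b\Psi_b'(t/s)G_b(x).
\end{equation}
Let $A(\sigma,x)=\sum_b\Psi_b(\sigma)G_b(x)$, and make the usual substitution of vibrational control, $w=\dot x-A(t/s,x)$. Then \eqref{osc} becomes
\begin{equation}\label{weq}
\dot x=w+A,\qquad\dot w=B(w+A,w+A)+F-D_xA\,(w+A).
\end{equation}
The right-hand side and its derivatives in $(x,w)$ are bounded on compact sets, uniformly in $Z$ and $s$. It is invariant under $\sigma\mapsto1-\sigma$. By \eqref{symcoord}, its average is
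\[
\Big(w,\ B(w,w)+F+2\sum_b\big(B(G_b,G_b)-DG_b\,G_b\big)\Big)=\big(w,\ B(w,w)+Z\big).
\]
Also $w=\dot x$ at multiples of $s$. By Lemma~\ref{sym}, the flows of \eqref{osc} and \eqref{hom} over one period differ by $O(s^3)$, in position and in velocity.

We need one stability estimate. Suppose that two solutions of \eqref{hom}, or two solutions of \eqref{osc}, start in a fixed compact set with position difference $e_x$ and velocity difference $e_v$. After a time $\ell\leq h_0$ these differences are at most
\begin{equation}\label{stab}
C(e_x+\ell e_v)\quad\text{and}\quad C(e_x+e_v),
\end{equation}
respectively. The second bound is Gronwall's inequality, applied to \eqref{weq} in the oscillating case. The first follows from it by integration.

\emph{Step 2: one cell.} Divide $[0,h]$ into \emph{cells} of length $s/m$. On each cell the force in \eqref{osc} is $Z'/s$, where $Z'=sF+\sum_b\Psi_b'G_b$ does not depend on time. All these vector fields lie in one polytope $\mathcal P'$ in $\HK_{j-1}$, which depends only on $\mathcal P$.

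On the cell starting at $t_0$, replace $x(t)$ by $x(t_0+\sqrt s\,t)$. The force becomes $Z'$ and velocities are multiplied by $\sqrt s$. The cell now has length $h'=\sqrt s/m$, and the disturbance is bounded by $s\delta\leq\delta':=\delta\tau$. Moreover,
\[
\frac{\sqrt{c_0}}m\min\{\eps,\sqrt{\delta'}\}\leq\frac{\sqrt{c_0\tau}}m\leq h'\leq\sqrt{h_0}.
\]
So, for small $h_0$, the induction hypothesis applies with $\mathcal P'$, $\eps$, $\delta'$, $h'$ and a compact set $K'$ specified below. It gives a program $\theta'$, and on the cell we put
\[
\theta(t,x)=s^{-1}\theta'\big((t-t_0)/\sqrt s,\,x\big).
\]
In the rescaled time, both final errors are $O(\delta'h')=O(\delta s^{3/2})$. Return to the original time, and compare $x$ with the solution of \eqref{osc} that has the same state at $t_0$. At the end of the cell they differ by
\begin{equation}\label{cell}
O(\delta s^{3/2})\ \text{in position},\qquad O(\delta s)\ \text{in velocity}.
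\end{equation}
Inside the cell their positions differ by $O(\eps+\delta'h'^2)=O(\eps)$. Furthermore $|\theta|+|\dot x|^2\leq Cs^{-1}U_{j-1}(\eps,\delta')$, which gives \eqref{Pd}.

To choose $K'$, fix a compact neighborhood $K_1$ of $K$. Let $K'$ be a compact set containing all the states $(x,\mu(w+A(\sigma,x)))$ with $(x,w)\in K_1$, $\mu,\sigma\in[0,1]$ and $Z\in\mathcal P$. By \eqref{weq} and \eqref{cell}, the pair $(x,w)$ changes by $O(s)$ over a cell at whose beginning it lies in $K_1$. By induction on the cells, it stays within $O(h)$ of $K$ at their endpoints, and hence in $K_1$ if $h_0$ is small. This justifies the estimates above on every cell.

\emph{Step 3: summing the errors.} Propagate the $m$ errors \eqref{cell} to the end of a period by \eqref{stab}, and add the averaging error of Step~1. Over one period, $x$ differs from the solution of \eqref{hom} with the same initial state by
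\[
O(s^3+\delta s^{3/2})\ \text{in position},\qquad O(s^3+\delta s)\ \text{in velocity}.
\]
Both quantities are $O(\delta s)$, since $s^2\leq\delta$. Now propagate these $h/s$ errors along the flow of \eqref{hom}, again by \eqref{stab}. At every multiple of $s$ we obtain
\[
|\dot x-\dot{\bar x}|\leq C\delta h,\qquad|x-\bar x|\leq Ch(s^2+\delta\sqrt s+\delta h).
\]
This proves \eqref{Pa} and \eqref{Pb}. During a period $x$ and $\bar x$ move by $O(\eps)$. Since $h\tau^2\leq\eps$ and $\delta h\sqrt\tau\leq\eps+\delta h^2$, we also get \eqref{Pc}.
\end{proof}

A \emph{sampled feedback} is a rule that, at the times $t_i=ih$, selects a program on $[t_i,t_{i+1}]$ as a function of the current state. The corresponding control is $u(t)=\theta(t,x(t))$.

\begin{thm}\label{upper}
Let $l\geq1$. Assume that $\Delta(t)$ is an interior point of $\HK_l(\gamma(t))$ for every $t\in I$, as is the case if $\HK_l(\gamma(t))=T_{\gamma(t)}Q$. Then
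\[
\cost_\infty(\eps)=O(\eps^{-\kappa_l})\qquad\text{as }\eps\to0.
\]
More precisely, there exist $\eta,C>0$ and, for each small $\eps$, a sampled feedback with the following property. If any disturbance with $|g|\leq\eta$ is added to \eqref{yeq}, the solution exists on $I$ and satisfies
\begin{equation}\label{robust}
|y|\leq\eps,\qquad|\dot y|^2\leq C\eps^{-\kappa_l},\qquad\|\theta\|\leq C\eps^{-\kappa_l}.
\end{equation}
\end{thm}

\begin{proof}
For each $t$, the vector $\Delta(t)$ is interior to the convex hull of the values at $\gamma(t)$ of finitely many elements of $\HK_l$. The same vector fields work for nearby times. By compactness, there are a polytope $\mathcal P$ in $\HK_l$ and $r\in(0,1]$ such that $\mathcal P(\gamma(t))$ contains the closed ball of center $\Delta(t)$ and radius $3r$, for all $t\in I$.

Let $\eta\in(0,1]$ be a constant to be chosen, let $\eps\leq\eta$ be small, and put $h=T/\lceil T/\sqrt\eps\,\rceil$. Then $\sqrt\eps/2\leq h\leq\sqrt\eps$. Apply Proposition~\ref{simulate} with $\delta=\eta$, $c_0=1/2$ and
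\[
K=\{((t,y),(1,\dot y))\mid t\in I,\ |y|\leq r_0/2,\ |\dot y|\leq1\}.
\]
Here $\tau=\eps$. The errors \eqref{Pa}, \eqref{Pb} and \eqref{Pc} are at most $C\eta h$, $C\eta h^2$ and $C\eps$, with $C$ independent of $\eta$ and $\eps$.

At time $t_i=ih$ define
\[
\zeta_i=(a_i,b_i)=\big(y(t_i)/h^2,\ \dot y(t_i)/h\big),\qquad\mu_i=-a_i-\tfrac32b_i.
\]
This is the deadbeat feedback of a double integrator. Suppose that $|\zeta_i|\leq r$. Choose $Z_i\in\mathcal P$ with $Z_i(t_i,0)=\Delta(t_i)+\mu_i$, and use the program associated with $Z_i$ on $[t_i,t_{i+1}]$. By \eqref{yeq}, the comparison solution satisfies $\dot{\bar y}=O(h)$, $\bar y=O(h^2)$ and $\ddot{\bar y}=\mu_i+O(h)$. Therefore
\[
\zeta_{i+1}=\mathcal N\zeta_i+e_i,\qquad\mathcal N=\begin{pmatrix}1/2&1/4\\-1&-1/2\end{pmatrix},\qquad|e_i|\leq C_0(h+\eta),
\]
with $C_0$ independent of $\eta$ and $\eps$. Since $\mathcal N^2=0$ and $\zeta_0=0$, we have $\zeta_{i+1}=e_i+\mathcal Ne_{i-1}$, where $e_{-1}=0$. Hence $|\zeta_{i+1}|\leq3C_0(h+\eta)$. Fix $\eta\leq r/(6C_0)$. For $h\leq\eta$, induction gives $|\zeta_i|\leq r$ for all $i$. Thus the feedback is well defined, and $|y|\leq C\eps$ on $I$.

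It remains to evaluate \eqref{Pd}. Put $\delta_0=\eta$ and $\delta_{i+1}=\delta_i\min\{\eps,\sqrt{\delta_i}\}$. By \eqref{U}, $U_l(\eps,\eta)=\eta/\delta_l$. By \eqref{kappa} and induction, $\delta_i\geq c\,\eps^{\kappa_i}$ for $i\leq l$. So $U_l(\eps,\eta)\leq C\eps^{-\kappa_l}$. Replacing $\eps$ by a fixed small multiple of it gives \eqref{robust}.
\end{proof}

When the intermediate cones are distributions, the closures play no role, and the bound holds under the hypothesis of Theorem~\ref{known}.

\begin{corol}\label{regular}
Assume that, for each $j<l$, the sets $\K_j(q)$ are the fibers of a smooth subbundle $\mathcal D_j$ of $TQ$. If $\K_l(\gamma(t))=T_{\gamma(t)}Q$ on $I$, then $\cost_\infty(\eps)=O(\eps^{-\kappa_l})$.
\end{corol}

\begin{proof}
The cone $\HK_0$ contains all compactly supported sections of $\mathcal D_0$. Suppose that the same is true for $\HK_{j-1}$ and $\mathcal D_{j-1}$, with $j\leq l$. Then every element of $\K_{j-1}$ agrees near any given point with an element of ${\rm L}(\HK_{j-1})$. Hence the convex set $\HK_j(q)$ is dense in $\K_j(q)$, and the two are equal whenever the latter is a vector space. For $j=l$, Theorem~\ref{upper} then applies.

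For $j<l$, it follows that $\mathcal D_j$ is positively spanned, near each point, by finitely many elements of $\HK_j$. Using a partition of unity made of squares, write a compactly supported section of $\mathcal D_j$ as a finite sum of terms $\phi^2Z$, with $Z\in\HK_j$ and $\phi$ smooth and compactly supported. Each term lies in $\HK_j$, by \eqref{decomp} and the identity $\phi^2\sy GG=\sy{\phi G}{\phi G}-2\phi(G\phi)G$. This completes the induction.
\end{proof}

The cones can collapse under perturbations that vanish to high order along $\gamma$; see Section~\ref{Sex}. The next corollary shows that trackability survives.

\begin{corol}\label{jets}
Let $\Sigma$ and $\gamma$ satisfy the hypothesis of Theorem~\ref{upper}. Let $\Sigma'$ be a FACCS on $Q$ with $k$ controls. Assume that, for every $t\in I$, its connection, external force and control vector fields have the same jets of order $\lfloor\kappa_l\rfloor$ at $q=\gamma(t)$ as those of $\Sigma$. Then $\gamma$ is trackable for $\Sigma'$, with $\cost_\infty(\eps)=O(\eps^{-\kappa_l})$.
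\end{corol}

\begin{proof}
Apply to $\Sigma'$ the feedback constructed for $\Sigma$. Suppose that on $[0,t^*]$ the solution satisfies \eqref{robust} with doubled right-hand sides. There it is a solution of $\Sigma$ with a disturbance bounded by
\[
C|y|^{\lfloor\kappa_l\rfloor+1}(1+|\dot y|^2+|u|)\leq C\eps^{\lfloor\kappa_l\rfloor+1-\kappa_l}.
\]
This is less than $\eta$ for small $\eps$. Extend the disturbance by zero after $t^*$. Theorem~\ref{upper} shows that \eqref{robust} itself holds on $[0,t^*]$. By continuation, it holds on $I$.
\end{proof}

\section{Lower bounds for the cost}\label{Slower}

\subsection{Orders one and two}

The next result is a quantitative version of the obstructions given by semidefinite vector-valued quadratic forms; compare \cite{BL}.

\begin{thm}\label{low}
Assume that $\mathscr Y$ spans a distribution $\mathcal D$ of constant rank near $\gamma(I)$. The following bounds hold for some $c>0$ and all small $\eps$.
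\begin{enumerate}
\item If $\Delta(t)\notin\mathcal D_{\gamma(t)}$ for some $t$, then $\cost_1(\eps)\geq c\,\eps^{-1}$.
\item If $\Delta(t)\notin\overline{\HK_1(\gamma(t))}$ for all $t$ in an interval of positive length, then $\cost_1(\eps)\geq c\,\eps^{-2}$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $y$ solve \eqref{yeq} with $|y|\leq\eps$, and put $E=\int_I|\dot y|^2$. Integrate by parts and use $|\dot y(T)|\leq\int|\ddot y|$. This gives $E\leq2\eps\int|\ddot y|\leq C\eps(1+E+\|u\|_{L^1})$. Thus, for small $\eps$,
\begin{equation}\label{energy}
E\leq C\eps(1+\|u\|_{L^1}).
\end{equation}
Let $\Pi(t,y)$ be the orthogonal projection of $\R^n$ with kernel $\mathcal D$, and let $\Pi_0(t)=\Pi(t,0)$. Let $\lambda(t)$ be a smooth covector that annihilates $\mathcal D_{\gamma(t)}$ and has compact support in $(0,T)$. Put $\alpha=\lambda\Pi$. The controls disappear from
\[
\frac{\rm d}{{\rm d}t}(\alpha\dot y)=-\lambda\Delta+O(\eps)+\ell(t,y)\dot y+S(t,y)(\dot y,\dot y).
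\]
Here $\ell=\partial_t\alpha+\alpha f_1$, and $S$ is the symmetric form with $S(v,v)=(D_y\alpha\,v)v+\alpha f_2(v,v)$. Integrate this identity over $I$. Replacing $\ell$ and $S$ by their values at $y=0$ costs $O(\eps(1+E))$, and $\int\ell(t,0)\dot y=O(\eps)$ by integration by parts. With $S_0(t)=S(t,0)$ we get
\begin{equation}\label{balance}
\int\lambda\Delta=\int S_0(\dot y,\dot y)+O\big(\eps(1+E)\big).
\end{equation}

In case 1, take $\lambda=\chi\,(\Pi_0\Delta)^\top$ with a cut-off function $\chi\geq0$ such that $\int\lambda\Delta>0$. Then \eqref{balance} gives $E\geq c$, and \eqref{energy} concludes.

In case 2, separation gives for each $t$ in the interval a covector $\lambda$ such that, at $\gamma(t)$,
\[
\lambda Y_a=0,\qquad\big(\lambda\sy{Y_a}{Y_b}\big)_{a,b}\ \text{is positive semidefinite},\qquad\lambda\Delta=1.
\]
These conditions are semialgebraic in $\lambda$ and in the vectors $Y_a$, $\sy{Y_a}{Y_b}$, $\Delta$. By semialgebraic choice and stratification \cite{BCR}, the set of data for which they are solvable is a finite union of smooth embedded submanifolds, on each of which a solution can be chosen smoothly. By Baire's theorem, the data stay in one submanifold for $t$ in some subinterval. We take a smooth solution there and multiply it by a nonzero cut-off function $\chi\geq0$.

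If $X=\sum c_aY_a$ with constant $c_a$, differentiating $\alpha X=0$ and using \eqref{symcoord} gives $S(X,X)=-\frac12\alpha\sy XX$. So $S_0$ is negative semidefinite on $\ker\Pi_0$. Put $R(v,w)=S_0(2v-\Pi_0v,w)$. Then
\[
S_0(v,v)=S_0(v-\Pi_0v,v-\Pi_0v)+R(v,\Pi_0v)\leq R(v,\Pi_0v).
\]
Since $\Pi Y_a=0$, we have $|\frac{\rm d}{{\rm d}t}(\Pi\dot y)|\leq C(1+|\dot y|^2)$. Replacing $\Pi_0$ by $\Pi$ and integrating by parts, we find
\[
\int R(\dot y,\Pi_0\dot y)=-\int\dot R(y,\Pi\dot y)-\int R\Big(y,\frac{\rm d}{{\rm d}t}(\Pi\dot y)\Big)+O(\eps E)=O\big(\eps(1+E)\big).
\]
Now \eqref{balance} gives $E\geq c/\eps$, and \eqref{energy} concludes.
\end{proof}

\subsection{Optimality at every order}

We now construct systems in which every oscillation produces a parasitic velocity, and the squares of these velocities all push in the same direction. They can be kept small only by raising the frequencies. This forces the factor $3/2$ in \eqref{kappa}.

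For $v=(v_1,v_2)\in\C^2\simeq\R^4$, define the real quadratic maps
\[
P(v)=(v_1v_2,\ v_1\bar v_2),\qquad R(v)=(v_1^2,\ v_2^2).
\]
They satisfy $|P(v)|\leq|v|^2$ and $|R(v)|\geq|v|^2/\sqrt2$. The main tool is an interpolation inequality. Inequalities of this general kind are used in \cite{BM} to prove obstructions to controllability.

\begin{lemma}\label{interp}
There is an absolute constant $C$ such that, if $v,w\colon[0,t^*]\to\C^2$ are absolutely continuous, $v(0)=0$ and $\dot w=R(v)$, then
\[
\Big(\int|v|^2\Big)^3\leq C\Big(\int|w|^2\Big)\Big(\int|\dot v|\Big)^2.
\]
\end{lemma}

\begin{proof}
By homogeneity and compactness, there is $\vartheta\in(0,1)$ such that, if $v_*\neq0$ and $|v-v_*|\leq\vartheta|v_*|$, the component of $R(v)$ in the direction of $R(v_*)$ is at least $|v_*|^2/2$.

Fix $\mu>0$ and put $t_0=0$. Let $s_i$ be the first time in $[t_{i-1},t^*)$ at which $|v|\geq\mu$, and let $V_i=|v(s_i)|$. Stop if there is no such time. Let $t_i$ be the first later time at which $|v-v(s_i)|=\vartheta V_i$, or $t^*$ if there is none. On each interval $[s_i,t_i]$, except possibly the last, the variation of $v$ is at least $\vartheta V_i\geq\vartheta\mu$. So there are finitely many intervals. Since $v(0)=0$, every $V_i$ is also at most $\int|\dot v|$. Hence
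\[
\sum_iV_i\leq(1+\vartheta^{-1})\int|\dot v|.
\]
Let $\ell_i=t_i-s_i$. On $[s_i,t_i]$ one component of $w$ has derivative at least $V_i^2/2$, and therefore
\[
\int_{s_i}^{t_i}|w|^2\geq V_i^4\ell_i^3/48.
\]
We have $|v|\leq2V_i$ on $[s_i,t_i]$, and $|v|\leq\mu$ outside these intervals. By H\"older's inequality,
\[
\int|v|^2\leq\mu^2t^*+4\sum_iV_i^2\ell_i\leq\mu^2t^*+4\Big(\sum_iV_i^4\ell_i^3\Big)^{1/3}\Big(\sum_iV_i\Big)^{2/3}.
\]
Insert the two previous estimates and let $\mu\to0$.
\end{proof}

\begin{thm}\label{optimal}
For every $l\geq1$ there are a FACCS on a vector space, with constant Christoffel symbols, constant control vector fields and $Y=0$, and a polynomial curve $\gamma$, such that $\HK_l(q)=T_qQ$ for all $q$ and
\[
c\,\eps^{-\kappa_l}\leq\cost_p(\eps)\leq C\eps^{-\kappa_l}
\]
for all $p\in[1,\infty]$ and all small $\eps$. At most four controls are needed.
\end{thm}

\begin{proof}
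By Theorem~\ref{upper}, it is enough to check the condition on $\HK_l$ and to bound $\cost_1$ from below. For $l=1$, take $\ddot q_1=u_1$, $\ddot q_2=u_2$, $\ddot q_3=\dot q_1\dot q_2$ and $\gamma(t)=(0,0,t^2)$, and apply Theorem~\ref{low}.

For $l\geq2$, use coordinates $x_0,\dots,x_{l-1},y_1,\dots,y_{l-1}\in\C^2$ and $z\in\R$, with the Euclidean distance. The system is
\begin{equation}\label{example}
\begin{gathered}
\ddot x_0=u,\qquad\ddot x_j=P(\dot x_{j-1}),\qquad\ddot y_j=R(\dot x_{j-1})\qquad(1\leq j\leq l-1),\\
\ddot z=\sum_{j=1}^{l-1}|\dot y_j|^2-|\dot x_{l-1}|^2.
\end{gathered}
\end{equation}
The curve $\gamma$, on $I=[0,1]$, has $z=-t^2$ and all other coordinates zero.

\emph{The cones.} The convex cone generated by the vectors $(P(v),R(v))$ is $\C^4$. Otherwise a nonzero real linear form would be nonnegative on it. At $v=(e^{i\phi},e^{i\psi})$ such a form takes the value
\[
{\rm Re}\big(c_1e^{i(\phi+\psi)}+c_2e^{i(\phi-\psi)}+c_3e^{2i\phi}+c_4e^{2i\psi}\big).
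\]
This function has mean zero, so it can be nonnegative only if it vanishes. Then all the $c_i$ are zero, a contradiction.

For a constant vector field $G$, \eqref{symcoord} gives $-\sy GG=2B(G,G)$. By induction on $j\leq l-1$, the constant vector fields in the directions of $x_j$ and $y_j$ belong to ${\rm L}(\HK_j)$. Taking $G$ in the directions of $y_{l-1}$ and $x_{l-1}$ then shows that $\pm\partial/\partial z\in\HK_l$. Thus $\HK_l(q)=T_qQ$.

\emph{The lower bound.} Consider a trajectory that starts at rest at the origin and stays within $\eps\leq1/2$ of $\gamma$. By the mean value theorem, $\dot z(t^*)\leq-1/2$ for some $t^*\in(0,1)$. With all integrals taken over $[0,t^*]$, put
\[
E_j=\int|\dot x_j|^2,\qquad M_j=\int|\ddot x_j|,\qquad S=\sum_j\int|\dot y_j|^2.
\]
The last equation of \eqref{example} gives
\[
E:=E_{l-1}\geq S+\tfrac12.
\]
Integration by parts and $|x_j|\leq\eps$ give $E_j\leq2\eps M_j$. For $j\leq l-2$, the bound on $P$ gives $M_{j+1}\leq E_j$. For the same $j$, Lemma~\ref{interp} with $v=\dot x_j$ and $w=\dot y_{j+1}$ gives $E_j^3\leq CSM_j^2\leq CEM_j^2$. In terms of $m_j=M_j/E$, these inequalities imply
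\[
m_{l-1}\geq\frac1{2\eps},\qquad m_j\geq c\max\big\{m_{j+1}/\eps,\ m_{j+1}^{3/2}\big\}\quad(0\leq j\leq l-2).
\]
By \eqref{kappa} and induction, $m_{l-i}\geq c\,\eps^{-\kappa_i}$ for $1\leq i\leq l$. Therefore $\|u\|_{L^1}\geq M_0=m_0E\geq c\,\eps^{-\kappa_l}$.
\end{proof}

\subsection{Examples}\label{Sex}

We write $\asymp$ for equality up to constant factors as $\eps\to0$.

\subsubsection{Hovercraft}

The elliptic hovercraft of \cite[Section 4.1.1]{BS} has two independent control vector fields, and it is shown there that $\HK_1(q)=T_qQ$. By Theorems~\ref{upper} and~\ref{low}, every smooth curve that is not itself a trajectory has $\cost_p(\eps)\asymp\eps^{-1}$, for all $p$.

\subsubsection{Submarine}

The ellipsoidal submarine of \cite[Section 4.1.2]{BS} moves on $SE(3)$ with body velocities $(\omega,v)$. Its inertia matrix is ${\rm diag}(J_1,J_1,J_3,M_1,M_2,M_3)$, with $M_1\neq M_2$, and the controls act on $\omega_1$, $\omega_2$ and $v_3$. The symmetric products computed there give $\HK_1(q)=\{\omega_3=0\}$ and $\HK_2(q)=T_qQ$. Thus $\Delta(t)\in\HK_1(\gamma(t))$ exactly when $\gamma$ satisfies, at time $t$, the Kirchhoff equation
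\[
J_3\dot\omega_3=(M_1-M_2)v_1v_2.
\]
Every smooth curve that violates this equation somewhere has $\cost_p(\eps)\asymp\eps^{-2}$, for all $p$. An example is a uniform translation at constant attitude with $v_1v_2\neq0$.

\subsubsection{A system whose cones do not fill the tangent space}

On $\R^4$ consider
\[
\ddot q_1=u_1,\qquad\ddot q_2=u_2,\qquad\ddot q_3=\dot q_1\dot q_2,\qquad\ddot q_4=\dot q_1\dot q_3+q_1^4(\dot q_1^2+\dot q_2^2).
\]
The vector fields whose components satisfy $Z_4\geq2q_1^4|Z_3|$ form a closed convex cone $\mathscr C$. By continuity ${\rm L}(\mathscr C)=\HK_0$, and by \eqref{symcoord} we have $-\sy GG\in\mathscr C$ for $G\in\HK_0$. Hence $\K_l\subseteq\mathscr C$ for all $l$, and Theorem~\ref{known} applies to no curve.

If the term containing $q_1^4$ is deleted, the vector fields $\partial_1\pm\partial_2$ and $\partial_1\pm\partial_3$ show that $\HK_2(q)=T_qQ$. By Corollary~\ref{jets}, the original system tracks every smooth curve in the hyperplane $q_1=0$, with $\cost_\infty(\eps)=O(\eps^{-2})$.

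\section{Tracking with the closed cones}\label{Sclosed}

We return to the hypothesis of Theorem~\ref{known}, with no regularity assumption on the cones.

\subsection{Smooth case}

\begin{prop}\label{norate}
Let $\Phi\colon(0,1)\to(0,\infty)$ be nonincreasing. There are a FACCS on the Euclidean plane, with $\K_1(q)=T_qQ$ for all $q$, and a polynomial curve such that $\cost_1(\eps)\geq\Phi(\eps)/2$ for $\eps\leq1/2$. If $\Phi(\eps)=\eps^{-\nu}$ with $\nu$ a positive integer, the system can be taken analytic.
\end{prop}

\begin{proof}
Choose a smooth function $\varphi$ that vanishes exactly at $0$ and satisfies $|\varphi(r)|\leq1/\Phi(|r|)$ for $0<|r|<1$. In the second case take $\varphi(r)=r^\nu$. Consider $\ddot q_1=u_1$, $\ddot q_2=\varphi(q_1)u_2$.

Cutting off near $q_1=0$ shows that $q_1\partial_2\in\K_0$. For $G=\partial_1\pm q_1\partial_2$ we have $\sy GG=\pm2\partial_2$. So $\K_1(q)=T_qQ$. If a trajectory starting at rest at the origin follows $(0,t^2)$ within $\eps$ on $[0,1]$, then $1/2\leq q_2(1)\leq\|u\|_{L^1}/\Phi(\eps)$.
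\end{proof}

\subsection{Analytic case}

We show that a jump of the velocity by an element of $\K_l$ can be approximated arbitrarily well with a \emph{bounded number} of constant controls. The problem then becomes finite-dimensional, and we can use the following result.

\begin{thm}[{\cite{vdD}; see also \cite{DM}}]\label{omin}
Suppose that the graph of $\Theta\colon(0,\rho_0)\to\R$ is defined by a first-order formula involving real polynomials and restrictions to compact boxes of functions analytic near those boxes. Then $\Theta(\rho)=O(\rho^{-\nu})$ as $\rho\to0$, for some $\nu$.
\end{thm}

We work with \eqref{hom} in a chart $x=(t,q)$, on states $(x,v)$ with $v^0=1$. An \emph{$(N,\rho)$-maneuver} is a trajectory in the chart made of at most $N$ arcs with constant controls, such that the duration $s>0$, the initial velocity $v$ and the control $u$ of each arc satisfy
\[
s|v|+s^2|u|<\rho.
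\]
Write $z\to_{N,\rho}z'$ if the state $z'$ is a limit of endpoints of $(N,\rho)$-maneuvers starting at $z$. The control of a maneuver still defines a maneuver from nearby initial states, and the endpoint varies continuously. Consequently,
\begin{equation}\label{trans}
z\to_{N,\rho}z'\ \text{ and }\ z'\to_{N',\rho}z''\quad\Longrightarrow\quad z\to_{N+N',\rho}z''.
\end{equation}
The next lemma is the classical saturation argument \cite{JK,AS}, together with a count of the arcs.

\begin{lemma}\label{jump}
There are integers $N_j$, depending only on $j$ and $n$, such that $(x,v)\to_{N_j,\rho}(x,v+Z(x))$ for all $Z\in\K_j$, all states $(x,v)$ and all $\rho>0$.
\end{lemma}

\begin{proof}
If $Z\in\K_0$, then $Z(x)=\sum c_aY_a(x)$ for some $c\in\R^k$. Apply the control $c/s$ for a time $s$, and let $s\to0$. Thus $N_0=1$.

Let $j\geq1$ and $G\in{\rm L}(\K_{j-1})$. By induction, we can approximate a jump of the velocity by $G(x)/\mu$. After this jump, apply the control zero for a time $\mu^2$. For small $\mu$ this is a $(1,\rho)$-maneuver, and it ends at
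\[
x_1=x+\mu G(x)+O(\mu^2),\qquad v_1=v+G(x)/\mu+B(G,G)(x)+O(\mu).
\]
A jump by $-G(x_1)/\mu$ now gives the velocity $v+(B(G,G)-DG\,G)(x)+O(\mu)$. Let $\mu\to0$. By \eqref{trans} and \eqref{symcoord},
\[
(x,v)\to_{2N_{j-1}+1,\rho}\big(x,v-\tfrac12\sy GG(x)\big).
\]
Finally, let $Z\in\K_j$. By Carath\'eodory's theorem for cones, $Z(x)$ is a limit of vectors $F(x)-\frac12\sum_{b=1}^n\sy{G_b}{G_b}(x)$, with $F\in\K_{j-1}$ and $G_b\in{\rm L}(\K_{j-1})$. So we may take $N_j=N_{j-1}+n(2N_{j-1}+1)$.
\end{proof}

\begin{thm}\label{analytic}
Let $\Sigma$ be analytic and let $\gamma$ be smooth. If for each $t\in I$ there is $l$ such that $\K_l(\gamma(t))=T_{\gamma(t)}Q$, then $\cost_\infty(\eps)=O(\eps^{-\nu})$ for some $\nu$.
\end{thm}

\begin{proof}
If $\K_l(q)=T_qQ$, then finitely many elements of $\K_l$ positively span $T_qQ$, and they do so at nearby points too. By compactness, a single $l$ works on a neighborhood of $\gamma(I)$. Put $N=N_l$. Cover the graph of $\gamma$ by the interiors of finitely many compact boxes in analytic charts, lying over this neighborhood. Fix one such box $\mathcal B$ and a number $V\geq1$.

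By Lemma~\ref{jump}, for $x\in\mathcal B$ and velocities $v,v'$ of norm at most $V$, some $(N,\rho)$-maneuver starts at $(x,v)$ and ends with a velocity at distance less than $\rho$ from $v'$. The same control works for nearby triples $(x,v,v')$. By compactness, finitely many controls suffice for each $\rho$. Let $\Theta(\rho)<\infty$ be the infimum of the numbers $M$ such that every triple admits such a maneuver with $|u|\leq M$.

Let $(\mathcal E_1,\mathcal E_2)(x,a,b)$ be the state at time $1$ of \eqref{hom}, with initial state $(x,a)$ and constant control $b$. Take a slightly larger box $\mathcal B'$. This map is analytic near the product of $\mathcal B'$ with a small box around $(a,b)=0$, and the corresponding solutions move by $O(|a|+|b|)$. By rescaling, an arc of duration $s$ from $(x,v)$ with control $u$ ends at
\[
\big(\mathcal E_1(x,sv,s^2u),\ s^{-1}\mathcal E_2(x,sv,s^2u)\big).
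\]
For small $\rho$, an $(N,\rho)$-maneuver starting over $\mathcal B$ therefore moves by $O(\rho)$, stays over $\mathcal B'$, and involves only this restricted analytic map. Since $N$ is fixed, Theorem~\ref{omin} applies and gives $\Theta(\rho)=O(\rho^{-\nu'})$ for some $\nu'$.

Now use the coordinates $(t,y)$ of Section~\ref{Strack}. Choose $r_1>0$ so that the tube $\{t\in I,\ |y|\leq r_1\}$ is covered by the boxes. Choose $V$ so that it bounds, in each of these charts, the velocities over the tube with $|\dot y|\leq1$. Let $h=T/\lceil T/\eps\rceil$ and $\rho=h^2$.

At each time $ih$, perform a maneuver whose target velocity is the one with $\dot y=0$ at the current point. It lasts less than $N\rho<h$, changes $y$ by $O(h^2)$ and ends with $\dot y=O(h^2)$. Then use the control zero until time $(i+1)h$. During this phase $\dot y=O(h)$, by \eqref{yeq}. Each step thus moves $y$ by $O(h^2)$. For small $\eps$, induction shows that every step starts with $|y|\leq r_1$ and $|\dot y|\leq1$, and that $|y|\leq C\eps$ on $I$. The controls are $O(\eps^{-2\nu'})$, where $\nu'$ is now the largest of the exponents of the boxes.
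\end{proof}

By Proposition~\ref{norate}, the exponent $\nu$ cannot be bounded in terms of $n$, $k$ and $l$.

\section{Conclusions}

Among smooth systems for which $\HK_l$ fills the tangent spaces, the worst-case cost of tracking has exponent exactly $\kappa_l$, in every $L^p$ norm (Theorems~\ref{upper} and~\ref{optimal}). This answers the complexity question of \cite{BS} in the worst-case sense. For the closed cones, Theorem~\ref{analytic} gives analytic systems a family of tracking controls of polynomial size in $1/\eps$. Unlike the controls of Section~\ref{Supper}, this family is not explicit.

Several questions remain. For $l\geq3$ we have not determined the exponent of each individual system. We do not know whether $\kappa_l$ is attained for these $l$ by a Riemannian connection, since \eqref{example} is only given as an affine one. It would also be interesting to find the cost under the Lie bracket conditions of \cite{BS2}.

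\begin{thebibliography}{99}

\bibitem{AS} A.~A. Agrachev and A.~V. Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, \emph{J. Math. Fluid Mech.} 7 (2005), 108--152.

\bibitem{BS} M. Barbero-Li\~n\'an and M. Sigalotti, High order sufficient conditions for tracking, arXiv:0911.5365.

\bibitem{BS2} M. Barbero-Li\~n\'an and M. Sigalotti, New high order sufficient conditions for configuration tracking, arXiv:1501.04026.

\bibitem{BM} K. Beauchard and F. Marbach, Quadratic obstructions to small-time local controllability for scalar-input systems, \emph{J. Differential Equations} 264 (2018), 3704--3774.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BL} F. Bullo and A.~D. Lewis, \emph{Geometric Control of Mechanical Systems}, Springer, 2005.

\bibitem{vdD} L. van den Dries, A generalization of the Tarski--Seidenberg theorem, and some nondefinability results, \emph{Bull. Amer. Math. Soc.} 15 (1986), 189--193.

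\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.

\bibitem{GZ} J.-P. Gauthier and V. Zakalyukin, On the motion planning problem, complexity, entropy, and nonholonomic interpolation, \emph{J. Dyn. Control Syst.} 12 (2006), 371--404.

\bibitem{HLW} E. Hairer, C. Lubich and G. Wanner, \emph{Geometric Numerical Integration}, 2nd ed., Springer, 2006.

\bibitem{Jean} F. Jean, Complexity of nonholonomic motion planning, \emph{Internat. J. Control} 74 (2001), 776--782.

\bibitem{JP} F. Jean and D. Prandi, Complexity of control-affine motion planning, arXiv:1309.2571.

\bibitem{JK} V. Jurdjevic and I. Kupka, Polynomial control systems, \emph{Math. Ann.} 272 (1985), 361--368.

\bibitem{MCB} S. Mart\'{\i}nez, J. Cort\'es and F. Bullo, Analysis and design of oscillatory control systems, \emph{IEEE Trans. Automat. Control} 48 (2003), 1164--1177.

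\bibitem{MP} M. Motta and D. Prandi, Asymptotics of motion planning complexity for control-affine systems, arXiv:2511.17130.

\bibitem{RT} M. Rissel and M. Tucsnak, Approximate tracking controllability of systems with quadratic nonlinearities, arXiv:2511.12634.

\end{thebibliography}

\end{document}
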